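# Capacity of a Nonlinear Fiber in the Limit of Many Unsynchronized WDM Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—The "nonlinear Shannon limit" of a wavelength-division multiplexed (WDM) system is the rate obtained with Gaussian inputs when nonlinear interference is treated as noise. It is only a lower bound on capacity, and Agrell and Karlsson showed for a three-user perturbative model that other user behaviors exceed it without bound. We prove a matching upper bound for many users. The channel is the sampled, single-polarization, stochastic nonlinear Schrödinger equation on periodic frames, at any power and any positive receiver noise level. A fixed band is divided among $K$ users with peak-limited symbols. Their carrier phases and cyclic delays, known only to the receivers, are redrawn independently every $N$ symbols, for any fixed $N$. As $K\to\infty$, no codes exceed, on average over the users, the Gaussian rate optimized over power spectra, pilots, and time sharing. This rate is achievable when the peak limit is subsequently relaxed. For a critically sampled, dispersion-free fiber with sufficiently weak noise, added at the receiver only, the limiting capacity is found in closed form. It follows the flat-spectrum Gaussian rate up to its peak and is constant at all higher powers.

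## I. Introduction

The capacity of a fiber-optic WDM system is usually estimated as follows. All transmitters send Gaussian or near-Gaussian signals, each output is split into a linear term and a remainder, and the remainder is counted as noise [2]–[5]. The resulting curve rises with the launch power, reaches a peak, and falls. Since it describes one transmitter and one receiver, it is a lower bound, and the peak need not be a limit at all [6].

Agrell and Karlsson [1] showed how much can depend on the assumed behavior of the users. In their three-wavelength model of four-wave mixing, Gaussian interferers drive the rate of the primary user to zero when all powers grow together. With discrete constellations, the interference can be detected and removed, and the rate is unbounded. They left open whether this persists with more users, with dispersion, or in the strongly nonlinear regime. Other ways of beating the Gaussian estimate include phase-noise tracking [7] and interference focusing [8].

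Less has been published in the converse direction. For the discretized nonlinear Schrödinger equation (NLSE), the capacity is at most $\log(1+\mathrm{SNR})$ [9], [10], which is also the capacity of a linear fiber. Outer bounds for WDM interference channels are available for first-order perturbation models [11], [12], and they too grow without bound with the power. For *linear* Gaussian networks, treating interference as noise is known to be optimal when the interference is low enough [13]–[15], and the best rates with Gaussian point-to-point codes are characterized in [16]. We know of no published converse that meets the Gaussian rate for the NLSE at finite SNR.

This paper gives such a converse when a fixed band is shared by many unsynchronized, peak-limited users. Theorems 5 and 6 show that, as the number of users and then the peak limit grow, the achievable rate vectors are those given by the Gaussian calculation, up to a vanishing average gap. No perturbation expansion or high-SNR limit is used. Theorem 7 evaluates the result for a dispersion-free fiber.

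The central limit theorem alone does not give a converse. The code length tends to infinity before the number of users does, and each receiver knows all codebooks. Given its past observations, the interferers are dependent and may be partly predictable. Moreover, their contributions are not additive. We first reveal a small amount of information about every codeword, chosen so that a little more information cannot improve its prediction. This step is a rate–distortion variant of the pinning method [17], [18]. We then show that the interference remains Gaussian *conditionally on the receiver's knowledge*. For this we use conditionally independent copies, as in the study of random projections [21], together with Chatterjee's versions of the Lindeberg method [19] and the second-order Poincaré inequality [20].

Sec. II describes the channel, and Sec. III defines the rates to be compared. Sec. IV studies the statistics of the interference. The upper and lower bounds are proved in Secs. V and VI and evaluated in Sec. VII. Their scope is discussed in Sec. VIII.

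Logarithms are to base 2, $i=\sqrt{-1}$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Complex Gaussian variables are centered and circularly symmetric. The letter $C$ denotes constants that never depend on the number of users, the code length, or the input distributions.

## II. System Model

Transmission takes place in periodic frames of $n$ samples. Let $\mathcal F$ be the unitary discrete Fourier transform on $\mathbb Z_n$. User $k\in\{1,\dots,K\}$ owns the $N$ tones $B_k=\{f_k,\dots,f_k+N-1\}$, where $f_{k+1}=f_k+N$. We assume $KN\le n\le\varrho KN$, where $\varrho$ bounds the oversampling factor.

In each frame, user $k$ chooses symbols $X_k=(X_f)_{f\in B_k}$ and launches

$$U_{f_k+a}=e^{i(\theta_k+a\tau_k)}X_{f_k+a},\qquad 0\le a<N. \tag{1}$$

Unused tones are zero. The carrier phases $\theta_k$ and cyclic delays $\tau_k$ are uniform on $[0,2\pi)$ and independent of each other, across users, and across frames. Their collection $\Theta$ is known to the receivers but not to the transmitters. This is a block-fading model of independent lasers and clocks with a coherence time of $N$ symbols.

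The field starts from $Q(0)=\mathcal F^{-1}U$ and obeys the sampled NLSE (compare [10])

$$dQ_t=i\left[(\mathcal DQ)_t+\gamma(z)|Q_t|^2Q_t\right]dz+dW_t,\qquad t\in\mathbb Z_n,\quad 0\le z\le1. \tag{2}$$

- The operator $\mathcal D$ multiplies tone $f$ by $\beta(2\pi f/n)$. The function $\beta$ is real and $2\pi$-periodic, with absolutely summable Fourier coefficients. Ordinary dispersion, $\beta(\omega)=\beta_2\omega^2/2$ for $|\omega|\le\pi$, is included.
- The real, bounded, piecewise continuous function $\gamma$ includes the loss and gain profile.
- The in-line noises $W_t$ are independent and identically distributed (i.i.d.). Each consists of a complex Brownian motion and finitely many independent Gaussian jumps at fixed positions. Either part may be absent.

Receiver $k$ observes $Y_k=(Y_f)_{f\in B_k}$, where

$$Y_f=(\mathcal FQ(1))_f+Z_f \tag{3}$$

and the $Z_f$ are i.i.d. Gaussian with variance $\sigma^2>0$. All noise is independent across frames. We let $K\to\infty$ with the fiber, $\sigma$, $N$, and $\varrho$ fixed. Thus a fixed band is divided into more and more channels.

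For the proofs, we approximate the fiber by a smooth map with finite memory. A *local map* has the form

$$F(q,w)_t=F_0\big((q_s,w_s)_{|s-t|\le d}\big).$$

Here the $w_s$ are i.i.d. standard complex Gaussian vectors of fixed dimension. The function $F_0$ does not depend on $n$, has bounded derivatives of every positive order, and satisfies $F_0(e^{i\alpha}x)=e^{i\alpha}F_0(x)$.

Fix $A<\infty$. A launch vector, independent of the noise, is *admissible* in either of two cases. It may be given by (1), with $X$ independent of $\Theta$ and $|X_f|\le A$. Or it may have independent Gaussian entries of variance at most $A^2$. In both cases, the law of $Q(0)$ is invariant under cyclic time shifts and a common phase rotation. In the first case this holds even given $X$, since both operations merely translate the angles $(\theta_k,\tau_k)$.

**Lemma 1.** *For every $\Delta\in(0,1]$, there is a local map $F$, with $w$ formed from increments of $W$, such that*

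$$\mathbb E|Q_t(1)-F(Q(0),w)_t|^2\le\Delta^2$$

*for all $n$, all $t$, and all admissible launch vectors.*

*Proof:* The drift in (2) preserves $\sum_t|Q_t|^2$, so the solution exists and has finite moments. By shift invariance, $M_p(z)=\|Q_t(z)\|_p$ does not depend on $t$.

Given $X$, the sample $Q_t(0)$ is a sum of $K$ independent centered terms bounded by $NA/\sqrt n$. Hoeffding's inequality gives $M_p(0)\le C\sqrt p$, which also holds for Gaussian inputs. The operator $\mathcal D$ is a convolution whose kernel has $\ell^1$ norm at most $C$, and the Kerr term does not change $|Q_t|$. Itô's formula and Hölder's inequality therefore give, for $p\ge2$,

$$(M_p^2)'\le CM_p^2+Cp$$

between jumps. Each jump adds at most $C\sqrt p$ to $M_p$. Hence $M_p(z)\le C\sqrt p$ throughout, and for some $c>0$,

$$\mathbb E\big[|Q_t(z)|^6\,1\{|Q_t(z)|^2>J\}\big]\le Ce^{-cJ},\qquad J\ge1.$$

Choose a smooth cutoff $\chi$ with values in $[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Let $\tilde Q$ solve (2), with the same input and noise, after replacing $|q|^2q$ by the $CJ$-Lipschitz function $\chi(|q|^2/J)|q|^2q$. Since $\mathcal D$ is Hermitian, $\mathcal E(z)=\mathbb E|Q_t-\tilde Q_t|^2$ satisfies

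$$\mathcal E'\le C_1J\mathcal E+Ce^{-cJ}.$$

On any interval of length at most $c/(2C_1)$, it follows that

$$\mathcal E(\text{end})\le e^{cJ/2}\mathcal E(\text{start})+Ce^{-cJ/2}.$$

This length does not depend on $J$. Divide $[0,1]$ into finitely many such intervals and use a separate $J$ on each. Choosing these values successively, from the last interval to the first, makes $\mathcal E(1)$ arbitrarily small.

The modified drift is globally Lipschitz, uniformly in $n$. Replace $\beta$ by a uniformly close real trigonometric polynomial. Then apply Euler's method on a fine grid containing all noise jumps and discontinuities of $\gamma$. By Gronwall's inequality, both steps cause an arbitrarily small mean-square error per sample, uniformly in $n$. The Euler scheme is a local map. ∎

Let $\Delta_f$ be the $L^2$ norm of the approximation error on tone $f$. Parseval's identity and the Cauchy–Schwarz inequality give

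$$\frac1{KN}\sum_k\sum_{f\in B_k}\Delta_f\le\sqrt\varrho\,\Delta. \tag{4}$$

## III. Behavioral Models and Achievable Rates

A behavioral model [1] prescribes how the interferers react to the primary user. They may (a) keep their distributions, (b) copy its power, or (c) copy its distribution. To cover all such choices at once, we allow the $K$ codebooks to be designed jointly.

Each user encodes an independent uniform message over $L$ frames. Every symbol satisfies $|X_f|\le A$. For each user, the average of $|X_f|^2$ over tones, frames, and messages is at most $P$. Receiver $k$ knows all codebooks and $\Theta$, but observes only its own tones. A vector $(R_1,\dots,R_K)$, in bit/symbol, is *achievable* if the error probability can be made to vanish as $L\to\infty$. Let $C_K(P,A)$ be the supremum of $K^{-1}\sum_kR_k$ over achievable vectors.

We next define the Gaussian rates. A *profile* $(m,v)$ assigns a pilot power $m_f\ge0$ and a data power $v_f\ge0$ to every used tone, with $m_f+v_f\le A^2$. Its *test input* is

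$$U_f=G_f+D_f,$$

where all $G_f$ and $D_f$ are independent Gaussian variables with variances $m_f$ and $v_f$. Send this input through (2)–(3), put $\tilde Y_f=Y_f-\mathbb E[Y_f\mid G]$, and define

$$\rho_f(m,v)=\log\frac{\mathbb E|\tilde Y_f|^2}{\min_{h\in\mathbb C}\mathbb E|\tilde Y_f-hD_f|^2}. \tag{5}$$

For $m=0$, this is the covariance bound of [3], [4], which is also used in [1, Sec. VI].

Time sharing corresponds to a random profile. Let $\mathcal G_K(P,A)$ be the set of vectors

$$r_k=\frac1N\sum_{f\in B_k}\mathbb E\,\rho_f(m,v),\qquad k=1,\dots,K,$$

obtained from random profiles with $N^{-1}\sum_{f\in B_k}\mathbb E[m_f+v_f]\le P$ for every $k$. Let $\Gamma_K(P,A)$ be the supremum of $K^{-1}\sum_kr_k$ over this set.

The square roots of the numerator and denominator in (5) are $L^2$ distances from $Y_f$ to subspaces that do not depend on the fiber. Both are at least $\sigma$. If $\rho_f^F$ denotes (5) for the local map of Lemma 1, then

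$$|\rho_f-\rho_f^F|\le \frac{4\log e}{\sigma}\,\Delta_f. \tag{6}$$

## IV. Statistics of the Interference

Fix a local map $F$, a profile $(m,v)$, and a primary user $k$. Let $\psi(u,w)\in\mathbb C^N$ consist of the tones $B_k$ of $\mathcal FF(\mathcal F^{-1}u,w)$. Let $\psi^\circ$ be its value for the test input with user $k$ switched off. At that input, define

$$H_f=\mathbb E\frac{\partial\psi_f}{\partial u_f},\qquad I_f=\mathbb E\big|\psi_f^\circ-\mathbb E[\psi_f^\circ\mid G]\big|^2, \tag{7}$$

and put $H=\operatorname{diag}(H_f)$. Complex derivatives are Wirtinger derivatives.

Now let $X^1,\dots,X^M$ be arbitrarily dependent input frames with entries bounded by $A$. Launch them using the *same* $\Theta$ and independent noises $w^\mu$. Write $U^\mu$ for the launch vectors and $\psi^\mu=\psi(U^\mu,w^\mu)$ for the outputs.

For each $j\ne k$, let $\mathcal H_j$ be a $\sigma$-field that determines all $X_l^\mu$ with $l<j$ or $l=k$. The inputs and these $\sigma$-fields are assumed jointly independent of $\Theta$ and the noises. The deviation of the interferers from the profile is measured by

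$$\delta^2=\frac1K\sum_{j\ne k}\sum_{f\in B_j}\sum_{\mu,\nu}\mathbb E\Big|\mathbb E\big[X_f^\mu\overline{X_f^\nu}\mid\mathcal H_j\big]-m_f-v_f1\{\mu=\nu\}\Big|^2. \tag{8}$$

**Lemma 2.** *There are independent Gaussian vectors $\zeta^0,\dots,\zeta^M\in\mathbb C^N$, with independent entries and independent of the inputs and $\Theta$, for which the following holds. The variance of $\zeta_f^\mu$ is $I_f$ for $\mu\ge1$, and $\zeta^0=0$ if $m=0$. Put $\Xi^\mu=HU_k^\mu+\zeta^0+\zeta^\mu$. For every smooth real function $\Phi$ with bounded second and third derivatives,*

$$\big|\mathbb E\Phi(\psi^1,\dots,\psi^M,U_k^1)-\mathbb E\Phi(\Xi^1,\dots,\Xi^M,U_k^1)\big|\le C(\delta+n^{-1/2}). \tag{9}$$

*Furthermore, the numerator and denominator in $\rho_f^F$ equal, up to $O(n^{-1/2})$,*

$$\sigma^2+I_f+|H_f|^2v_f\qquad\text{and}\qquad\sigma^2+I_f. \tag{10}$$

*The constants depend only on $F,A,M,N,\sigma$, on $|\nabla\Phi(0)|$, and on the derivative bounds of $\Phi$.*

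*Proof:* *Step 1: Derivative bounds.* Call a launch vector *hybrid* if each user's part is either given by (1) or taken from an independent test input, and is then multiplied by a fixed number in $[0,1]$. Given $X$, the pair consisting of a hybrid vector and $w$ is a $C$-Lipschitz image of a standard Gaussian vector, because a uniform angle is a Lipschitz image of a Gaussian variable. Its conditional law is invariant under time shifts and a common phase rotation.

We have

$$\psi_f=n^{-1/2}\sum_te^{-2\pi ift/n}F(q,w)_t,\qquad q_t=n^{-1/2}\sum_gu_ge^{2\pi igt/n}.$$

Differentiate $p\ge1$ times with respect to tones $g_1,\dots,g_p$. Put $s_a=1$ for a derivative in $u_{g_a}$ and $s_a=-1$ for one in $\bar u_{g_a}$. The result is $n^{-(p-1)/2}$ times a sum of boundedly many terms, each of which is, up to a phase factor,

$$S=\frac1n\sum_te^{2\pi i(\sum_as_ag_a-f)t/n}F_0'\big((q_s,w_s)_{|s-t|\le d}\big).$$

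Here $F_0'$ is a derivative of $F_0$ of order $p$. Thus $S$ is bounded and $Cn^{-1/2}$-Lipschitz in $(u,w)$. Gaussian concentration [23, Th. 5.6] shows that, at a hybrid input, $S$ differs from $\mathbb E[S\mid X]$ by $O(n^{-1/2})$ in every fixed $L^r$ norm.

A phase rotation by $\alpha$ multiplies $F_0'$ by $e^{i\alpha(1-\sum_as_a)}$. The two invariances therefore force $\mathbb E[S\mid X]=0$ unless

$$\sum_as_a=1\qquad\text{and}\qquad\sum_as_ag_a\equiv f\pmod n.$$

Suppose that $f\in B_k$ and that all $g_a$ belong to one user $j\ne k$. These conditions are impossible for $p=1,2$. For $p=3$, they are possible for at most two users, the cyclic neighbors of $k$. Hence

$$\|\partial_j^p\psi_f\|_r\le C_rn^{-p/2},\qquad p=1,2,3, \tag{11}$$

except that the bound for $p=3$ is $C/n$ for those two users. Likewise, $\psi_f$ is $C$-Lipschitz and conditionally centered, so $\|\psi_f\|_r\le C_r$.

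*Step 2: Replacing the interferers.* For $j=K,K-1,\dots,1$, skipping $k$, replace $(U_j^\mu)_\mu$ by $(G_j+D_j^\mu)_\mu$. These test inputs share their pilots, have independent data, and are independent of everything else.

When user $j$ is replaced, regard $\Phi$ as a function of that user's $MN$ launch symbols, and expand it to second order around zero. By (11), the chain rule, and Hölder's inequality, its second derivatives are $O(n^{-1})$ in $L^2$. Its third derivatives along either Taylor segment are $O(n^{-3/2})$, or $O(n^{-1})$ for the two exceptional users. The remainders therefore sum to $O(n^{-1/2})$.

Given $\mathcal H_j$, the Taylor coefficients are independent of user $j$'s symbols and angles. Averaging over $(\theta_j,\tau_j)$ gives

$$\mathbb E[U_f^\mu\mid\mathcal H_j]=0,\qquad\mathbb E[U_f^\mu U_g^\nu\mid\mathcal H_j]=0,$$

$$\mathbb E[U_f^\mu\overline{U_g^\nu}\mid\mathcal H_j]=1\{f=g\}\,\mathbb E[X_f^\mu\overline{X_f^\nu}\mid\mathcal H_j].$$

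The test inputs satisfy the same identities, with the last expectation replaced by $m_f+v_f1\{\mu=\nu\}$. By (8) and the Cauchy–Schwarz inequality, the differences of the second-order terms sum to at most $C\delta$.

*Step 3: The primary user.* All interferers are now Gaussian. Expand $\psi$ around $u_k=0$. Its second derivatives are $O(n^{-1/2})$ everywhere. By Step 1, for $f,g\in B_k$,

$$\frac{\partial\psi_f}{\partial u_g}=H_f1\{f=g\}+O(n^{-1/2}),\qquad\frac{\partial\psi_f}{\partial\bar u_g}=O(n^{-1/2})$$

in every fixed $L^r$ norm. Consequently,

$$\psi=\psi^\circ+HU_k+O(n^{-1/2}) \tag{12}$$

in these norms. This holds for bounded and for Gaussian $U_k$. Taking $U_k=G_k+D_k$, whose two parts are independent of $\psi^\circ$, proves (10).

*Step 4: Normal approximation.* Let $V$ collect the real and imaginary parts of the $M$ copies of $\psi^\circ$. It is centered. By the two invariances, different tones are uncorrelated and all pseudocovariances vanish. The copies are i.i.d. given $G$. Hence $V$ has the covariance of $(\zeta^0+\zeta^\mu)_\mu$ if we give $\zeta_f^0$ the variance $\mathbb E|\mathbb E[\psi_f^\circ\mid G]|^2$.

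Write $V=V(\xi)$ with $\xi$ a real standard Gaussian vector. Since $F$ is local, $|\nabla V_a|\le C$ and $\|\nabla^2V_a\|_{\rm op}\le Cn^{-1/2}$ everywhere. With $\xi'$ an independent copy of $\xi$, put

$$\Lambda_{ab}(\xi)=\int_0^1\mathbb E_{\xi'}\big\langle\nabla V_a(s\xi+\sqrt{1-s^2}\,\xi'),\nabla V_b(\xi)\big\rangle\,ds.$$

The Gaussian covariance identity gives $\mathbb E[V_a\varphi(V)]=\sum_b\mathbb E[\Lambda_{ab}\partial_b\varphi(V)]$ for smooth Lipschitz $\varphi$. In particular, $\mathbb E\Lambda=\operatorname{Cov}V$. Each $\Lambda_{ab}$ is $Cn^{-1/2}$-Lipschitz, so its variance is $O(1/n)$.

Let $V'$ be an independent Gaussian vector with the covariance of $V$. Differentiating $\mathbb E\varphi(\sqrt s\,V+\sqrt{1-s}\,V')$ in $s$ and applying the identity gives

$$|\mathbb E\varphi(V)-\mathbb E\varphi(V')|\le\frac12\sum_{a,b}\sup|\partial_a\partial_b\varphi|\;\mathbb E|\Lambda_{ab}-\mathbb E\Lambda_{ab}|=O(n^{-1/2})$$

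whenever $\varphi$ has bounded second derivatives. Apply this conditionally on $(U_k^\mu)_\mu$. Together with Step 2 and (12), it proves (9). ∎

To pass from smooth test functions to entropies, let $\mathcal J(y^1,\dots,y^M)$ be the mutual information of the equiprobable constellation $y^1,\dots,y^M\in\mathbb C^N$ in the Gaussian noise $Z_k$. Its use as a lower bound is familiar from contrastive estimation [22]. It is invariant under a common translation of the points.

**Lemma 3.** *The function $\mathcal J$ has bounded derivatives of every order. If $\Xi^1,\dots,\Xi^M$ are i.i.d. and independent of $Z_k$, then*

$$\mathbb E\mathcal J(\Xi^1,\dots,\Xi^M)\ge h(\Xi^1+Z_k)-h(Z_k)-CM^{-1/(N+2)}\big(1+\mathbb E|\Xi^1|^2\big), \tag{13}$$

*where $C$ depends only on $N$ and $\sigma$.*

*Moreover, let $X$ be an input frame bounded by $A$ and let $S$ be side information, with $(X,S)$ independent of $\Theta$ and the noise. Let $X^1,\dots,X^M$ be conditionally independent copies of $X$ given $S$, where $M\ge2$. With $F$ from Lemma 1, the output of the true fiber satisfies*

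$$h(Y_k\mid S,\Theta)\le\sum_{f\in B_k}\Big[\log\pi e\big(\sigma^2+\tfrac12\mathbb E|\psi_f^1-\psi_f^2|^2\big)+C\Delta_f\Big], \tag{14}$$

$$h(Y_k\mid S,\Theta)\ge h(Z_k)+\mathbb E\mathcal J(\psi^1,\dots,\psi^M)-C_M\sum_{f\in B_k}\Delta_f. \tag{15}$$

*These constants do not depend on $F$.*

*Proof:* Writing $Z=Z_k$,

$$\mathcal J=-\frac1M\sum_\mu\mathbb E\log\frac1M\sum_\nu\exp\frac{|Z|^2-|y^\mu-y^\nu+Z|^2}{\sigma^2}.$$

Derivatives of the logarithm are polynomials in moments of $y^\mu-y^\nu+Z$, taken with weights proportional to the exponentials. The exponential for $\nu=\mu$ equals 1. Hence a moment of order $p$ is at most $C_{M,p}(1+|Z|^p)$, and the derivatives of $\mathcal J$ are bounded.

Let $p_Z$ and $p_Y$ be the densities of $Z$ and $Y=\Xi^1+Z$, and put $\alpha=1/(N+2)$. Jensen's inequality over $\Xi^2,\dots,\Xi^M$ gives

$$\begin{aligned}h(Y)-h(Z)-\mathbb E\mathcal J&=\mathbb E\log\frac{\sum_\nu p_Z(Y-\Xi^\nu)}{Mp_Y(Y)}\\&\le\mathbb E\log\Big(1+\frac{p_Z(0)}{Mp_Y(Y)}\Big)\le CM^{-\alpha}\int p_Y^{1-\alpha}.\end{aligned}$$

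The function $(1+|y|^2)^{-(N+1)}$ is integrable on $\mathbb C^N$. Hölder's inequality thus bounds the last integral by $C(1+\mathbb E|Y|^2)^{1-\alpha}$, which proves (13).

Given $(S,\Theta)$, the $M$ outputs of the true fiber are i.i.d. For these outputs, (14) without error terms is the maximum-entropy bound followed by Jensen's inequality. Likewise, (15) without error terms follows from concavity of mutual information, because the mean of the empirical distribution is the conditional law of the output. Replacing the fiber by $F$ changes tone $f$ of each copy by $\Delta_f$ in $L^2$. Both $x\mapsto\log(\sigma^2+x^2)$ and $\mathcal J$ are Lipschitz, which gives the stated error terms. ∎

Below, a nonnegative error term is called *negligible* if its average over users, and over frames and conditioning variables where present, is at most

$$C_0M^{-1/(N+2)}+C_M\Delta+C_{M,F}K^{-1/4}. \tag{16}$$

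Here $C_0$ depends on neither $M$ nor $F$, and $C_M$ does not depend on $F$. Choosing first $M$, then $\Delta$, and finally $K$ makes (16) arbitrarily small. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to negligible terms.

The errors in (6), (14), and (15) are negligible by (4). So is the error in (13) whenever $\mathbb E|\Xi^1|^2\le\sum_{f\in B_k}(I_f+|H_f|^2v_f)$. Indeed, by (10), the average of this sum over $k$ is at most $\varrho N$ times the output power per sample of $F$, plus $O(n^{-1/2})$. By Lemma 1, that power is bounded independently of $F$.

## V. Upper Bound

Boldface denotes a sequence over all $L$ frames. For a given code, let $\mathbf V_j$ list the numbers $X_{f,\ell}$ and $|X_{f,\ell}|^2$ for $f\in B_j$ and $1\le\ell\le L$. The next lemma supplies the side information used in the converse.

**Lemma 4.** *For every $\lambda>0$, there is a random label $T_j$ of the codeword $\mathbf X_j$ with $I(\mathbf X_j;T_j)\le CL/\lambda$ such that, for every random variable $S$,*

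$$\mathbb E\big|\mathbb E[\mathbf V_j\mid T_j,S]-\mathbb E[\mathbf V_j\mid T_j]\big|^2\le\lambda I(\mathbf X_j;S\mid T_j)+1. \tag{17}$$

*Proof:* Among all random variables $T$ jointly distributed with $\mathbf X_j$, choose one that comes within 1 of the infimum of

$$\mathbb E\big|\mathbf V_j-\mathbb E[\mathbf V_j\mid T]\big|^2+\lambda I(\mathbf X_j;T).$$

Comparison with a constant label gives $\lambda I(\mathbf X_j;T_j)\le LN(A^2+A^4)+1$. Comparison with the label $(T_j,S)$ gives (17), by the chain rule and orthogonality of conditional expectations. ∎

**Theorem 5.** *Fix the fiber, $\sigma>0$, $N$, $\varrho$, and $A$ in the model of Sec. II. There is a sequence $e_K\to0$ such that, for every $P$ and every rate vector $R$ achievable under the constraints $(P,A)$, some $r\in\mathcal G_K(P,A)$ satisfies*

$$\frac1K\sum_{k=1}^K(R_k-r_k)^+\le e_K.$$

*In particular, $C_K(P,A)\le\Gamma_K(P,A)+e_K$.*

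*Proof:* Take a code of length $L\ge K$, long enough that the error in Fano's inequality is at most $1/K$ per symbol for each user. Generate the labels of Lemma 4 with $\lambda=\sqrt K$, independently across users, and let $T=(T_1,\dots,T_K)$. The codewords remain independent given $T$. For frame $\ell$, define the random profile

$$m_{f,\ell}=|\mathbb E[X_{f,\ell}\mid T]|^2,\qquad v_{f,\ell}=\operatorname{Var}(X_{f,\ell}\mid T).$$

With $\ell$ uniform, this profile meets the peak and power constraints. It therefore defines a vector $r\in\mathcal G_K(P,A)$.

Let $S_{k,\ell}$ consist of $\mathbf X_k$, the outputs of receiver $k$ before frame $\ell$, and the angles in all frames except $\ell$. Then $(\mathbf X,T,S_{k,\ell})$ is independent of the angles and noise in frame $\ell$. Revealing $T$ to receiver $k$ costs $I(\mathbf X_k;T_k)/L=O(K^{-1/2})$ bits per frame. Fano's inequality and the chain rule give

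$$NR_k\lesssim\frac1L\sum_\ell\Big[h(Y_{k,\ell}\mid T,\Theta_\ell)-h(Y_{k,\ell}\mid T,S_{k,\ell},\Theta_\ell)\Big]. \tag{18}$$

We apply Lemmas 2 and 3 conditionally on $T$. The numbers $H_f$ and $I_f$ now refer to the profile of frame $\ell$.

*The first entropy.* Take two independent copies of the frame given $T$. Let $\mathcal H_j$ be generated by their entries for users $l<j$ and $l=k$. Independence across users gives $\delta=0$. Equations (14) and (9), with $\Phi=|y_f^1-y_f^2|^2/2$, yield

$$h(Y_{k,\ell}\mid T,\Theta_\ell)\lesssim\mathbb E\sum_{f\in B_k}\log\pi e\big(\sigma^2+I_f+|H_f|^2v_{f,\ell}\big). \tag{19}$$

*The second entropy.* Take $M$ copies of the whole array $\mathbf X$, conditionally independent given $(T,S_{k,\ell})$. They agree for user $k$. Let $\mathcal H_j$ be generated by $S_{k,\ell}$ and the copies of $\mathbf X_{<j}=(\mathbf X_1,\dots,\mathbf X_{j-1})$. We show that the resulting deviation $\delta_{k,\ell}$ is small on average.

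Given $T$ and $\mathcal H_j$, the copies of $\mathbf X_j$ are independent. For $\mu\ne\nu$, the conditional moment in (8) is thus a product of two conditional means, each bounded by $A$. For $\mu=\nu$, it is a conditional mean of $|X_{f,\ell}|^2$. Writing $V_{j,\ell}$ for the part of $\mathbf V_j$ in frame $\ell$, we obtain

$$\mathbb E\delta_{k,\ell}^2\le\frac{C_M}K\sum_{j\ne k}\mathbb E\big|\mathbb E[V_{j,\ell}\mid T,S_{k,\ell},\mathbf X_{<j}]-\mathbb E[V_{j,\ell}\mid T_j]\big|^2.$$

By Jensen's inequality, the right-hand side can only increase if $S_{k,\ell}$ is enlarged to $(\mathbf X_k,\mathbf Y_k,\boldsymbol\Theta)$. This larger variable does not depend on $\ell$. We may therefore sum over $\ell$ and apply (17). Independence of the users and the chain rule give

$$\begin{aligned}\sum_\ell\mathbb E\delta_{k,\ell}^2&\le\frac{C_M}K\sum_{j\ne k}\Big[\lambda I(\mathbf X_j;\mathbf Y_k\mid T,\boldsymbol\Theta,\mathbf X_k,\mathbf X_{<j})+1\Big]\\&\le\frac{C_M}K\Big[\lambda I\big((\mathbf X_j)_{j\ne k};\mathbf Y_k\mid T,\boldsymbol\Theta,\mathbf X_k\big)+K\Big].\end{aligned}$$

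The last mutual information is at most $h(\mathbf Y_k)-h(\mathbf Z_k)$. The total output energy is at most $CnL$, so the sum of these differences over $k$ is at most $CKL$. Hence

$$\frac1{KL}\sum_{k,\ell}\mathbb E\delta_{k,\ell}^2\le C_M\Big(\frac\lambda K+\frac1L\Big)\le 2C_MK^{-1/2}. \tag{20}$$

The error in (9) is therefore negligible. Apply (15), and then (9) with $\Phi=\mathcal J$. The vector $HU_k^\mu+\zeta^0$ is the same for all copies and drops out of $\mathcal J$. Applying (13) to $\zeta^1,\dots,\zeta^M$ gives

$$h(Y_{k,\ell}\mid T,S_{k,\ell},\Theta_\ell)\gtrsim\mathbb E\sum_{f\in B_k}\log\pi e(\sigma^2+I_f). \tag{21}$$

Substituting (19) and (21) into (18), and using (10) and (6), we find $R_k\lesssim r_k$. All error bounds are uniform over codes, so the theorem follows from (16). ∎

## VI. Lower Bound

The test inputs themselves violate the peak constraint, and their pilots are random. Bounded data symbols and constant pilots achieve almost the same rates.

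**Theorem 6.** *For every $\kappa>0$, there is a constant $c\ge1$, depending only on $\kappa$, with the following property. Under the assumptions of Theorem 5, there is a sequence $e_K'\to0$ such that, for every $P$ and every $r\in\mathcal G_K(P,A)$, some $R$ achievable under the constraints $(P,cA)$ satisfies*

$$\frac1K\sum_{k=1}^K(r_k-R_k)^+\le\kappa+e_K'.$$

*No receiver needs another user's codebook. If no pilots are used, each receiver needs only its own phase and delay.*

*Proof:* By Carathéodory's theorem, time sharing among finitely many profiles suffices, so consider a single profile. Truncating and rescaling a Gaussian variable gives a circularly symmetric variable $E$ with

$$\mathbb E|E|^2=1,\qquad|E|\le c-1,\qquad h(E)\ge\log\pi e-\kappa.$$

Generate the codebooks from $X_f=\sqrt{m_f}+\sqrt{v_f}\,E_f$, with i.i.d. copies $E_f$ of $E$. These symbols have power $m_f+v_f$ and magnitude at most $cA$. Single-user decoding achieves the rates $I(X_k;Y_k\mid\Theta)/N$ simultaneously [24, Ch. 6]. We use Lemmas 1–3 with $cA$ in place of $A$.

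First take $M$ independent copies of the input, so that $\delta=0$. In (9), the rotated pilot and $\zeta^0$ form a common translation, and the rotated data symbols are i.i.d. by circular symmetry. Equations (15), (9), and (13), followed by the entropy power inequality, give

$$\begin{aligned}h(Y_k\mid\Theta)&\gtrsim\sum_{f\in B_k}h\big(H_f\sqrt{v_f}\,E_f+\zeta_f^1+Z_f\big)\\&\ge\sum_{f\in B_k}\log\pi e\big(\sigma^2+I_f+|H_f|^2v_f\big)-N\kappa.\end{aligned} \tag{22}$$

Next take two copies that share $X_k$ and are otherwise independent. Again $\delta=0$, and (14) and (9) give

$$h(Y_k\mid X_k,\Theta)\lesssim\sum_{f\in B_k}\log\pi e(\sigma^2+I_f). \tag{23}$$

Subtracting (23) from (22) and using (10) and (6) proves the rate bound.

If $m=0$, then $\zeta^0=0$. Use the maximum-entropy bound for $Y_f-H_fU_f$, and apply (9) with $\Phi=|y_f^1-H_fu_f|^2$. This proves (23) with $\Theta$ replaced by $(\theta_k,\tau_k)$. The same replacement can only increase the left-hand side of (22). ∎

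Both $C_K$ and $\Gamma_K$ are nondecreasing in $A$. Theorems 5 and 6 therefore imply

$$\lim_{A\to\infty}\limsup_{K\to\infty}C_K(P,A)=\lim_{A\to\infty}\limsup_{K\to\infty}\Gamma_K(P,A), \tag{24}$$

and the same identity with $\liminf$.

## VII. Results for the Dispersion-Free Fiber

As in [1], we now omit dispersion and add all noise at the receiver. Thus $\mathcal D=0$, $W=0$, and

$$Q_t(1)=Q_t(0)e^{i\epsilon|Q_t(0)|^2},\qquad\epsilon=\int_0^1\gamma(z)\,dz>0.$$

This contains self-phase modulation, cross-phase modulation, and four-wave mixing to all orders. Put $\eta=\epsilon\sigma^2$ and

$$g(\phi)=\frac{\phi}{\eta(1+\phi^2)^2+2\phi^3+\phi^5}. \tag{25}$$

Let $\phi_*$ be the positive root of $4\phi^3+3\eta\phi^2=\eta$.

### A. The limiting capacity

**Theorem 7.** *Consider the dispersion-free channel above, with any fixed $N$.*

*(i) For all $\eta>0$, $\varrho$, $P$, and $A$,*

$$\limsup_{K\to\infty}C_K(P,A)\le\log(1+0.325\,\varrho/\eta).$$

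*(ii) If $n=KN$ and $\eta\le10^{-3}$, then, for every $P$,*

$$\lim_{A\to\infty}\limsup_{K\to\infty}C_K(P,A)=\log\big(1+g(\min\{\epsilon P,\phi_*\})\big), \tag{26}$$

*and the same holds with $\liminf$.*

*Proof:* By Theorems 5 and 6, it suffices to study the Gaussian rates.

*Step 1: Evaluating (5).* Fix a nonzero profile. Put $s=m+v$, $\bar s=n^{-1}\sum_fs_f$, $\phi=\epsilon\bar s$, and $b=(1+\phi^2)^{-2}$. If $Q$ and $Q'$ are jointly Gaussian with variance $\bar s$ and correlation coefficient $\omega$, a Gaussian integral gives (compare [4])

$$\mathbb E\big[Q\overline{Q'}e^{i\epsilon(|Q|^2-|Q'|^2)}\big]=\frac{\bar s\,\omega}{(1+\phi^2(1-|\omega|^2))^2}=\bar s\sum_{p\ge0}c_p\,\omega|\omega|^{2p}. \tag{27}$$

Here $c_p=b(p+1)\big(\phi^2/(1+\phi^2)\big)^p$, so $c_0=b$ and $\sum_pc_p=1$.

For a vector $x$ on $\mathbb Z_n$, put $\pi_x(h)=(n\bar s)^{-2}\sum_fx_fx_{f+h}$. Then $\pi_s$ is a symmetric probability distribution and $0\le\pi_m\le\pi_s$. Apply (27) to two samples of one test input, and then to samples of two test inputs with common pilots. Taking Fourier transforms and subtracting gives

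$$\mathbb E|\tilde Y_f|^2=\sigma^2+\sum_{p\ge0}c_p\big(s*\pi_s^{*p}-m*\pi_m^{*p}\big)_f,$$

where $*$ denotes cyclic convolution. Gaussian integration by parts gives

$$\mathbb E[\tilde Y_f\overline{D_f}]=v_f\,\mathbb E\big[(1+i\epsilon|Q|^2)e^{i\epsilon|Q|^2}\big]=\frac{v_f}{(1-i\phi)^2}.$$

The minimization in (5) therefore removes exactly the term $p=0$, which equals $bv_f$. Each remaining difference is at least $(v*\pi_s^{*p})_f$. With the symmetric probability distribution $\pi_0=\sum_{p\ge1}c_p\pi_s^{*p}/(1-b)$, we get

$$\rho_f\le\log\Big(1+\frac{bv_f}{\sigma^2+(1-b)(v*\pi_0)_f}\Big), \tag{28}$$

with equality if $m=0$.

The average of $v_f$ over the used tones is at most $\varrho\bar s$, and $b\phi\le3\sqrt3/16<0.325$. Dropping the interference in (28) and applying Jensen's inequality proves (i).

*Step 2: Two bounds for $n=KN$.* A flat profile without pilots has rate $\log(1+g(\phi))$, which gives the lower bound in (26). For a general profile, put

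$$a=\frac{1-b}b=2\phi^2+\phi^4,\qquad u=\frac{b\phi}\eta,$$

so that $g(\phi)=u/(1+au)$. Draw $f$ uniformly and, independently, $h$ from $\pi_0$. The pair $x=bv_f/\sigma^2$, $x'=bv_{f-h}/\sigma^2$ is exchangeable, and $\mathbb Ex\le u$. The right-hand side of (28) is convex in the interference power. The average rate $\bar\rho=n^{-1}\sum_f\rho_f$ thus satisfies

$$\bar\rho\le\frac12\,\mathbb E\log\Big[\Big(1+\frac x{1+ax'}\Big)\Big(1+\frac{x'}{1+ax}\Big)\Big]. \tag{29}$$

We use the following theorem of [13]–[15]. The real symmetric two-user Gaussian interference channel with unit direct gains, cross gains $\sqrt a$, unit noise variance, and power constraints $u$ has sum capacity $\log(1+u/(1+au))$ whenever $\sqrt a\,(1+au)\le1/2$. The right-hand side of (29) is achievable on that channel by time sharing over the power pairs $(x,x')$. Hence

$$\bar\rho\le\log(1+g(\phi))\qquad\text{if }\sqrt a\,(1+au)\le\tfrac12. \tag{30}$$

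For a bound without this condition, let $\Omega(y)=y/(1+ay)$, $\Pi(y)=1+2y+\Omega(y)^2$, and $y=(x+x')/2$. The product in (29) is at most

$$1+x+x'+\Omega(x)\Omega(x')\le\Pi(y),$$

by concavity of $\Omega$. Since $0\le\Omega'\le1$, $\Omega''\le0$, and $y\Omega'\le\Omega$,

$$\Pi\Pi''\le2\Omega'^2(1+2y+\Omega^2)\le(2+2\Omega\Omega')^2=\Pi'^2.$$

Thus $\log\Pi$ is increasing and concave, and

$$\bar\rho\le\tfrac12\log\big(1+2u+g(\phi)^2\big). \tag{31}$$

*Step 3: Combining the bounds.* Let $w(\phi)$ be the denominator of (25), which is increasing and strictly convex. Then $g'=(w-\phi w')/w^2$, and

$$w-\phi w'=(1+\phi^2)(\eta-3\eta\phi^2-4\phi^3)$$

is decreasing. Consequently, $g$ has its maximum at $\phi_*$ and is increasing and concave on $[0,\phi_*]$.

Put $\tau=\eta^{1/3}\le0.1$. If $\phi\le1.05\tau$, then $\sqrt a\le0.149$ and

$$au=(1-b)\phi/\eta\le2\phi^3/\eta\le2.32,$$

so (30) applies.

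If $\phi\ge1.05\tau$, then $1/g(\phi)\ge\eta/\phi+2\phi^2\ge3.15\tau^2$, and $2u\le0.65/\eta\le0.065\tau^{-4}$. Substitution in (25) gives $g(0.63\tau)\ge\tau^{-2}/2.4$. Therefore

$$2u+g(\phi)^2\le0.166\,\tau^{-4}<g(\phi_*)^2.$$

This shows that $\phi_*<1.05\tau$ and, by (31), that $\bar\rho\le\log(1+g(\phi_*))$.

In both cases,

$$\bar\rho\le\log\big(1+g(\min\{\phi,\phi_*\})\big).$$

The right-hand side is nondecreasing and concave in $\phi$. Every permitted random profile has $\mathbb E\phi\le\epsilon P$, so Jensen's inequality completes the proof. ∎

### B. Consequences for behavioral models

Under the assumptions of Theorem 7(ii), neither pilots, spectral shaping, nor time sharing increases the limiting capacity. It is approached with a flat spectrum at the power $\min\{P,\phi_*/\epsilon\}$. Its largest value is

$$\log(1+g(\phi_*))=\frac23\log\frac1\eta+\log\frac{2^{1/3}}3+o(1),\qquad\eta\to0.$$

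The table compares the three relevant rates, in bit/symbol, for $\eta=10^{-3}$.

| $P/\sigma^2$ | Flat Gaussian rate at power $P$ | Limiting capacity (26) | $\log(1+P/\sigma^2)$ |
|---|---|---|---|
| 10 dB | 3.46 | 3.46 | 3.46 |
| 18 dB | 5.42 | 5.42 | 6.00 |
| 25 dB | 2.51 | 5.42 | 8.31 |
| 30 dB | 0.41 | 5.42 | 9.97 |

For $N=1$ and $n=K$, consider behavioral model (c), in which all users have the same input distribution. The Kerr map commutes with cyclic frequency shifts, so the rates $I(X_k;Y_k\mid\Theta)$ are equal. They are simultaneously achievable, and hence each is at most $C_K(P,A)$. By Theorem 7(i), the many-user limit of the primary user's rate is bounded uniformly over all powers and all bounded constellations. The unbounded growth found in [1] for three synchronized users does not survive this limit.

## VIII. Conclusions and Discussion

For many unsynchronized, peak-limited users of the sampled NLSE, the behavior of the interferers enters the limiting capacity only through their pilot and data power spectra. Discrete constellations, structured codes, and decoding of the interference give no further gain on average. The capacity problem thereby reduces to optimizing the Gaussian formula (5). In the setting of Theorem 7(ii), the peak of the conventional curve is the largest limiting capacity at any power.

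The order of limits matters. The code length grows first, then the number of users, and then the peak limit. The theorems do not bound the high-power capacity for fixed $K$, and we have not made $e_K$ numerically useful. They also allow a vanishing fraction of users to exceed their Gaussian rates. Because the individual channels become narrow, the results are consistent with the gains from phase-noise tracking reported for a few wide channels [7].

Several questions remain open here. The proof needs the phases and delays to be redrawn, although arbitrarily rarely, so it does not cover phase-locked transmitters. We have treated neither dual polarization nor the unsampled NLSE. With dispersion, (24) holds, but we have not shown that its value is bounded in $P$. By (24), that is now a question about the second moments of the fiber's response to Gaussian inputs.
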